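\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\runin}[1]{\par\smallskip\emph{#1}\enspace\ignorespaces}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{A Short Proof of the Tight Convergence Rate of\\ Gaussian Process Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process Thompson sampling (GP-TS) optimizes a black-box function by querying the maximizers of posterior samples. Wang, Zheng, Wang and Ng proved that, with $N$ noiseless evaluations and a one-dimensional Mat\'ern-$5/2$ kernel, its worst-case expected simple regret is $\Theta(N^{-5/2}\sqrt{\log N})$, so that GP-TS is not minimax optimal. We give a short self-contained proof of this theorem, for the same hard objectives and for both the discrete and the continuous implementation. One pigeonhole inequality yields the upper bound and also locates the queries needed for the lower bound. The Gaussian estimates reduce to scalar tail bounds and Jensen's inequality. Independently, we shorten the proof of the upper bounds for general Mat\'ern kernels.
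\end{abstract}

\section{Introduction}
When a deterministic function is costly to evaluate, an optimizer is judged by its simple regret: the gap between the maximum and the best of the $N$ values it has seen. On a ball of the reproducing kernel Hilbert space (RKHS) of a Mat\'ern kernel with smoothness $\nu$ in dimension $d$, the minimax order of this gap is $N^{-\nu/d}$ \cite{bull}.

Wang, Zheng, Wang and Ng \cite{wang} showed that Gaussian process Thompson sampling (GP-TS) comes within a factor $\sqrt{\log N}$ of this order. Their tight-rate theorem \cite[Theorem~3]{wang} states that the factor is really lost when $\nu=5/2$ and $d=1$. The reason is easy to describe. Their objective has a tiny peak next to the boundary and a long plateau elsewhere, and the random fluctuations on the plateau keep the maximizer of every sample away from the peak. The proof is much longer than this description. It takes two multi-step lemmas and thirteen auxiliary propositions, in addition to the Kolmogorov widths and dyadic chaining behind their upper bound. We therefore ask: \textit{can the tight rate be read off directly from the competition between the peak and the plateau?}

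We show that it can. Theorem~\ref{thm:main} below is the full statement, and the paper contributes the following.
\begin{itemize}
\item[1).] \textbf{One inequality for both bounds.} Lemma~\ref{lem:margin} compares the best observed value with $f(z)+t\,s_n(z)$, where $s_n$ is the posterior standard deviation. With $t=0$ it is the upper bound. With $t$ of order $\sqrt{\log n}$ it shows that the queries cover the plateau and approach the boundary.
\item[2).] \textbf{Averages in place of suprema and spectra.} We need only the average curvature of a sample, which Jensen's inequality controls without chaining. On the plateau, log-concavity reduces the maximum of many dependent values to the variance of their average.
\item[3).] \textbf{One argument for all later rounds.} Only a positive probability is required, so we pay a constant factor to prescribe the first queries. Every subsequent round is then handled by the same comparison.
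\end{itemize}
Section~\ref{sec:general}, which the main proof does not use, recovers the Mat\'ern upper bounds of \cite{wang} for all $\nu$ and $d$.

\subsection{Related Work}
\textbf{Frequentist analysis of GP-TS.} Counting the rounds in which a sample is optimistic is a standard device, used for GP-TS by Chowdhury and Gopalan \cite{cg}. The only earlier proof of the tight rate that we know is in \cite{wang}. From it we take the hard objectives, the anchoring observation at $0$, the overshoot mechanism, and the use of rare high samples to force queries near the boundary. The local estimates of Proposition~\ref{prop:local}, their application to adjacent gaps, and the splitting off of independent Gaussian coordinates are also there. Table~\ref{tab} lists what we replace. General lower bounds for dependent Gaussian maxima are given by Hartigan \cite{hartigan} and by Lopes and Yao \cite{ly}; we need neither.

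\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Wang et al.\ \cite{wang} & This paper\\
\midrule
Counting uncertain queries & widths, eigenvalues, determinants & at most three per cell\\
Sample values and curvature & dyadic chaining & Jensen's inequality\\
Queries on plateau and near $0$ & two separate arguments & one use of Lemma~\ref{lem:margin}\\
Overshoot & two-sided spectral bounds & variance of one average\\
First rounds & anti-concentration, shrinking radii & prescribed queries\\
Later rounds & two stages & one stage\\
\bottomrule
\end{tabular}
\caption{The two proofs of the tight rate.}\label{tab}
\end{table}

\textbf{Convergence rates in efficient global optimization.} Queries are counted cell by cell in Bull's analysis of expected improvement \cite{bull} and, together with local polynomial approximation, in Liu's analysis of GP-UCB \cite{liu}. Vazquez and Petit \cite{vp} bounded posterior standard deviations along arbitrary query sequences through Gram determinants and Kolmogorov widths. Lemma~\ref{lem:det} is their Mat\'ern bound. Our proof of it keeps their determinant and avoids the widths.

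\section{Background}\label{sec:background}
Until Section~\ref{sec:general}, the domain is $[0,1]$, the numbers $B,v>0$ are fixed, and
\[
k(x,y)=\bigl(1+|x-y|+\tfrac13|x-y|^2\bigr)e^{-|x-y|}.
\]
The objective $f$ is a fixed function of RKHS norm at most $B$. Write $f^*=\max_{[0,1]}f$ and $r_N=f^*-\max_{n\le N}f(x_n)$. Since $k(x,x)=1$, we have $0\le r_N\le2B$. The standard normal distribution function is $\Phi$.

\subsection{GP Posterior and its RKHS Geometry}
The Fourier transform of $k(\cdot,0)$ is $\frac{16}3(1+\omega^2)^{-3}$. Hence the RKHS of $k$ on the line is $\HH=H^3(\mathbb R)$, with
\begin{equation}\label{eq:norm}
\|u\|^2=\frac3{16}\int_{\mathbb R}\bigl(u^2+3(u')^2+3(u'')^2+(u''')^2\bigr),
\end{equation}
and each function in the RKHS on $[0,1]$ has an extension in $\HH$ with the same norm \cite[Lemmas~1 and~2]{bull}. We identify the function with this extension. By \eqref{eq:norm}, $\|u'''\|_{L^2}\le3\|u\|$, and $u,u',u''$ are bounded by a constant times $\|u\|$.

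For a finite set $X\subset[0,1]$, let $P$ be the orthogonal projection onto
\[
\RR_X=\{u\in\HH:u=0\text{ on }X\}.
\]
With $k_x=k(x,\cdot)$, the posterior given the values of $f$ on $X$ has mean $\mu_X=f-Pf$, covariance $\langle Pk_x,Pk_y\rangle$ and standard deviation
\begin{equation}\label{eq:s}
s_X(x)=\|Pk_x\|=\sup\{u(x):u\in\RR_X,\ \|u\|\le1\}.
\end{equation}
A \emph{sample given $X$} is $G=\mu_X+vZ$, where $Z$ is centered Gaussian with this covariance. Appendix~\ref{app} proves the following standard facts.

\begin{proposition}[Posterior samples]\label{prop:post}
A sample $G$ given $X$ equals $f$ on $X$ and can be realized with $C^2$ paths so that the following hold.
\begin{enumerate}
\item[(i)] Let $\ell(u)$ be a finite linear combination of values of $u,u',u''$, and let $\sigma$ be the norm of $\ell$ on $\RR_X$. Then $\ell(G-f)$ is Gaussian with standard deviation $v\sigma$ and mean in $[-B\sigma,B\sigma]$.
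\item[(ii)] If $e_1,\dots,e_K\in\RR_X$ are orthonormal, then $G=v\sum_i\xi_ie_i+R$, where the $\xi_i$ are independent standard normal variables and $R$ is a Gaussian process independent of them.
\end{enumerate}
\end{proposition}

\subsection{Gaussian Process Thompson Sampling}
The decision domain $\D$ is either $[0,1]$, in which case we put $\gamma=0$, or a grid $\{0,\gamma,2\gamma,\dots,1\}$ with
\begin{equation}\label{eq:mesh}
\gamma\le C_\gamma N^{-5/4}.
\end{equation}
Let $X_n=\{x_1,\dots,x_n\}$, $\mu_n=\mu_{X_n}$ and $s_n=s_{X_n}$, and let $\mathcal F_n$ be the history of the first $n$ rounds. In round $n$, GP-TS draws a fresh sample $G_n=\mu_{n-1}+vZ_n$ given $X_{n-1}$ and queries a maximizer $x_n$ of $G_n$ over $\D$, with any measurable tie-breaking. On a grid we still draw the whole path, which leaves the law of the queries unchanged.

Constants, and the thresholds implied by ``large $n$'', depend only on $B$, $v$, $C_\gamma$ and the number $\kappa$ of Section~\ref{sec:lower}. The unnumbered positive constants $c,C$ may change from line to line.

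\subsection{Local Estimates}
\begin{proposition}[Three zeros and one bump]\label{prop:local}
Let $I\subseteq[0,1]$ be an interval of length $h>0$.
\begin{enumerate}
\item[(i)] If $u\in\HH$ has three distinct zeros in $I$, then $|u''|\le h^{1/2}\|u'''\|_{L^2(I)}$ and $|u|\le h^{5/2}\|u'''\|_{L^2(I)}$ on $I$.
\item[(ii)] If $I$ is open and $h\ge2\gamma$, there are a unit vector $e_I\in\HH$ vanishing outside $I$ and a point $z_I\in I\cap\D$ with $e_I(z_I)\ge c_1h^{5/2}$. Here $c_1>0$ is absolute.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), Rolle's theorem gives a zero of each of $u'',u',u$ in $I$. Integrate three times from these zeros, using Cauchy--Schwarz the first time. For (ii), write $I=(a,b)$ and normalize the function $(x-a)^3(b-x)^3\mathbf 1_I(x)$. Its norm is at most $Ch^{7/2}$ by \eqref{eq:norm}. It is at least $ch^6$ on the closed middle half of $I$, which contains a point of $\D$.
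\end{proof}

\section{Simple Regret Upper Bound of GP-TS}
\subsection{Two Key Lemmas}
\begin{lemma}[Average curvature]\label{lem:curv}
Let an interval $I\subseteq[0,1]$ of length $h$ contain three points of $X$, and let $I'\subseteq I$ be an interval of positive length. With $C_1=23(B+v)$, a sample $G$ given $X$ satisfies, for every $n\ge2$,
\[
\PP\Bigl(\frac1{|I'|}\int_{I'}|G''-f''|>C_1\sqrt{h\log n}\Bigr)\le n^{-6}.
\]
\end{lemma}
\begin{proof}
Put $a=3(B+v)\sqrt h$. For $x\in I$, Propositions~\ref{prop:post}(i) and~\ref{prop:local}(i) show that $G''(x)-f''(x)$ is Gaussian, with absolute mean and standard deviation at most $a$. Thus, for a standard normal $\xi$,
\[
\EE\exp\frac{|G''(x)-f''(x)|^2}{8a^2}\le\EE e^{(1+\xi^2)/4}<2.
\]
By Jensen's inequality, the same bound holds with $|G''(x)-f''(x)|$ replaced by its average over $I'$. Markov's inequality now bounds the probability by $2n^{-529/72}\le n^{-6}$.
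\end{proof}

\begin{lemma}[Optimism with a margin]\label{lem:margin}
Let $n\le N$ be large and $0\le m\le n/2$. Fix $z\in\D$ and $t\ge0$ such that $p:=\Phi(-(B+t)/v)\ge n^{-1/2}$. Given $\mathcal F_m$, with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:margin}
f(z)+t\,s_n(z)\le\max_{j\le n}f(x_j)+C(pn)^{-5/2}\sqrt{\log n}.
\end{equation}
\end{lemma}
\begin{proof}
Partition $[0,1]$ into $J=\lfloor pn/24\rfloor$ intervals of equal length, called cells. Call round $j$ \emph{exceptional} if $x_j\notin X_{j-1}$ and the cell of $x_j$ contains at most two points of $X_{j-1}$. There are at most $3J$ exceptional rounds.

Apply Lemma~\ref{lem:curv}, given $\mathcal F_{j-1}$, to each round $j\in(m,n]$ and each cell $I$ containing three points of $X_{j-1}$. On such a cell, both $G_j-f$ and its derivative have a zero. There are at most $n^2$ pairs $(j,I)$, so outside an event of probability $n^{-4}$ they all satisfy
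\[
\sup_I|G_j-f|\le J^{-1}\int_I|G_j''-f''|\le\eta:=C_1J^{-5/2}\sqrt{\log n}.
\]
Since $G_j=f$ on $X_{j-1}$, every nonexceptional round $j\in(m,n]$ then has $G_j(x_j)\le f(x_j)+\eta$.

Call round $j$ \emph{optimistic} if $G_j(z)\ge f(z)+t\,s_{j-1}(z)$. By Proposition~\ref{prop:post}(i), this has probability at least $p$ given $\mathcal F_{j-1}$. Conditioning round by round, the number $S$ of optimistic rounds in $(m,n]$ satisfies
\begin{equation}\label{eq:count}
\EE[2^{-S}\mid\mathcal F_m]\le(1-p/2)^{n-m}.
\end{equation}
Therefore $\PP(S\le3J\mid\mathcal F_m)\le2^{3J}e^{-pn/4}\le e^{-\sqrt n/8}$. Outside the two failure events, some round $j\in(m,n]$ is optimistic and not exceptional. As $s_n\le s_{j-1}$ by \eqref{eq:s},
\[
f(z)+t\,s_n(z)\le G_j(z)\le G_j(x_j)\le f(x_j)+\eta.\qedhere
\]
\end{proof}

\subsection{Upper Bound for Both Implementations}
\begin{theorem}[Upper bound]\label{thm:upper}
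For large $N$, $\ \sup_{\|f\|\le B}\EE_f[r_N]\le CN^{-5/2}\sqrt{\log N}$.
\end{theorem}
\begin{proof}
A maximizer of $f$ is either an endpoint, which lies in $\D$, or a zero of $f'$. By Taylor's formula and \eqref{eq:mesh}, some $z\in\D$ has $f^*-f(z)\le C\gamma^2\le CN^{-5/2}$. Apply Lemma~\ref{lem:margin} to this $z$ with $t=0$, $m=0$ and $n=N$. The failure event contributes at most $2BN^{-3}$.
\end{proof}

\section{Simple Regret Lower Bound of GP-TS}\label{sec:lower}
\subsection{Hard Objectives and Target Intervals}
\runin{Hard objectives.} As in \cite{wang}, fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[0,1/8]$ and $\chi=0$ on $[1/2,1]$. Fix $\kappa>0$ so small that
\[
f_\varepsilon(x)=\kappa\chi(x)(2\varepsilon x-x^2),\qquad x\in[0,1],
\]
has norm at most $B$ for all $0<\varepsilon<1/16$. This function equals $\kappa\varepsilon^2-\kappa(x-\varepsilon)^2$ on $[0,1/8]$, is positive only on $(0,2\varepsilon)$, and vanishes at $0$ and on the plateau $[1/2,1]$. In this section $f=f_\varepsilon$, and we assume
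\begin{equation}\label{eq:scales}
\gamma\le\varepsilon\le1/(24N).
\end{equation}
In particular, Proposition~\ref{prop:local}(ii) applies to every open interval of length at least $1/(12N)$.

\runin{Target intervals.} Put
\[
A=\Bigl(\frac{16\kappa}{vc_1}\Bigr)^2,\qquad h_n=\frac A{\log n},\qquad K_n=\lceil n^{1/4}\rceil.
\]
The \emph{targets at time $n$} are $(0,h_n)$, $(h_n,2h_n)$, and the $6K_n$ open intervals of length $1/(12K_n)$ that tile the plateau. For large $n\le N$ we have $3\varepsilon\le2h_n\le1/8$, and every target has length at least $1/(12K_n)\ge1/(12N)$. Let $\mathcal C_n\in\mathcal F_n$ be the event that $X_n$ meets all the targets at time $n$.

\subsection{Three Key Lemmas}
\begin{lemma}[Prescribed first queries]\label{lem:start}
For every integer $M\ge2$ there is $q_M>0$, independent of $N\ge M$ and of $\varepsilon$, such that
\[
\mathcal E_M=\bigl\{x_1=0\text{ and }\tfrac{j-1}M<x_j<\tfrac jM\text{ for }2\le j\le M\bigr\}
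\]
has probability at least $q_M$.
\end{lemma}
\begin{proof}
For any $X$ and any unit vector $e\in\RR_X$, write $G=v\xi e+R$ by Proposition~\ref{prop:post}(ii). Independence and Proposition~\ref{prop:post}(i) give $\EE R^{(i)}(x)^2\le\EE G^{(i)}(x)^2\le C$ for $i\le2$. Apply the bound $\sup_{[0,1]}|g|\le\int_0^1(|g|+|g'|)$ to $R$ and $R'$, and use Markov's inequality. This gives a constant $C_2$ such that, for every $T$, the event
\[
\{\xi\ge T\}\cap\{|R|,|R'|\le C_2\text{ on }[0,1]\}
\]
has probability at least $\Phi(-T)/2$. We show that, for $T=T(M)$ large and a suitable $e$, this event forces the prescribed query.

In round $1$, use a fixed unit vector $e$ whose derivative is a negative constant on $[0,1]$. Then $G'<0$ on $[0,1]$, so $x_1=0$. In round $j\ge2$, if the earlier queries were as prescribed, then $I=(\frac{j-1}M,\frac jM)$ contains none of them, and we use $e=e_I$. Then $G\le C_2$ outside $I$, whereas $G(z_I)\ge vTc_1M^{-5/2}-C_2>C_2$, so $x_j\in I$. Hence we may take $q_M=(\Phi(-T)/2)^M$.
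\end{proof}

\begin{lemma}[All targets are visited]\label{lem:cover}
For large $n\le N$ and $m\le n/2$, $\ \PP(\mathcal C_n^c\mid\mathcal F_m)\le n^{-2}$.
\end{lemma}
\begin{proof}
Let $I$ be a target and $h$ its length. Apply Lemma~\ref{lem:margin} with $z=z_I$ and $t=\frac v2\sqrt{\log n}$, for which $p=n^{-1/8+o(1)}\ge n^{-1/2}$. With conditional probability at least $1-n^{-3}$,
\[
s_n(z_I)\le\frac{2(f^*-f(z_I))}{v\sqrt{\log n}}+Cn^{-5/4}.
\]
Since $h^{5/2}\ge cn^{-5/8}$, the second term is $o(h^{5/2})$. On the plateau the first term is $o(h^{5/2})$ too, because $f^*-f(z_I)=\kappa\varepsilon^2\le\kappa n^{-2}$. For the other two targets, $f^*-f(z_I)\le4\kappa h^2$ and $\log n=A/h$, so the first term is at most $\frac12c_1h^{5/2}$.

In all cases $s_n(z_I)<c_1h^{5/2}\le e_I(z_I)$. By \eqref{eq:s} we get $e_I\notin\RR_{X_n}$, so $X_n$ meets $I$. A union bound over the $6K_n+2\le n$ targets completes the proof.
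\end{proof}

\begin{lemma}[Plateau overshoot]\label{lem:over}
There is $c_2>0$ such that, for large $n<N$, on the event $\mathcal C_n$,
\[
\PP\Bigl(\max_{\D}G_{n+1}<c_2n^{-5/2}\sqrt{\log n}\Bigm|\mathcal F_n\Bigr)\le n^{-6}.
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal F_n$ and write $X=X_n$, $G=G_{n+1}$, $K=K_n$.

\runin{Step 1. Empty gaps.} Join the plateau targets in consecutive triples to form $2K$ disjoint open intervals, called blocks. Each block contains at least three points of $X$, and its outermost ones are at least $1/(12K)$ apart. Choose $K$ blocks that contain at most $n/K$ points each. In the $i$th of them, let $I_i$ be a longest open gap between consecutive points of $X$. Its length $d_i$ is at least $1/(12n)$. Together with a neighboring gap in the same block, it spans a closed interval $I_i'$ that has length at most $2d_i$ and contains three points of $X$. The intervals $I_i'$ are disjoint.

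The bumps $e_{I_i}$ lie in $\RR_X$ and are orthonormal by \eqref{eq:norm}. Put $z_i=z_{I_i}$ and $a_i=v\,e_{I_i}(z_i)\ge vc_1d_i^{5/2}$. By Proposition~\ref{prop:post}(ii),
\[
G(z_i)/a_i=\xi_i+Y_i,\qquad1\le i\le K,
\]
where $\xi$ is a standard normal vector and $Y$ is a Gaussian vector independent of it.

\runin{Step 2. One average.} Let $\ell(u)=K^{-1}\sum_iu(z_i)/a_i$. For $u\in\RR_X$, Proposition~\ref{prop:local}(i) and Cauchy--Schwarz give
\[
|\ell(u)|\le\frac CK\sum_i\|u'''\|_{L^2(I_i')}\le CK^{-1/2}\|u\|.
\]
Write $\bar\xi$ and $\bar Y$ for the averages of the coordinates. Since $\ell(f)=0$, Proposition~\ref{prop:post}(i) shows that $\ell(G)=\bar\xi+\bar Y$ has mean and standard deviation $O(K^{-1/2})$. By independence, so does $\bar Y$. Hence $\PP(\bar Y<-1)\le e^{-cK}$.

\runin{Step 3. The maximum.} Put $\tau=\sqrt{\log K}$, so that $\Phi(-\tau)=K^{-1/2+o(1)}$. Because $\log\Phi$ is concave, on the event $\bar Y\ge-1$ we have
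\[
\PP\Bigl(\max_i(\xi_i+Y_i)\le\tau-1\Bigm|Y\Bigr)=\prod_i\Phi(\tau-1-Y_i)\le\Phi(\tau-1-\bar Y)^K\le\Phi(\tau)^K\le e^{-K^{1/3}}.
\]
Thus, except with probability $e^{-cK}+e^{-K^{1/3}}\le n^{-6}$, some $G(z_i)$ exceeds $vc_1(12n)^{-5/2}(\tau-1)$. Finally, $\tau-1\ge\frac14\sqrt{\log n}$ for large $n$.
\end{proof}

\subsection{The Tight Rate for the Mat\'ern-$5/2$ Kernel}
\begin{theorem}[Tight rate; Theorem~3 of \cite{wang}]\label{thm:main}
Fix $B,v>0$, and run GP-TS on $[0,1]$ or on any sequence of regular grids satisfying \eqref{eq:mesh}. Let $c_0>0$ be any sufficiently small constant, and let $f_N=f_\varepsilon$ with $\varepsilon^2=c_0N^{-5/2}\sqrt{\log N}$. There are $q>0$ and $N_0$ such that, for all $N\ge N_0$, we have $\|f_N\|\le B$ and
\begin{equation}\label{eq:lower}
\PP_{f_N}\bigl(r_N\ge\kappa c_0N^{-5/2}\sqrt{\log N}\bigr)\ge q.
\end{equation}
Moreover,
\[
\sup_{\|f\|\le B}\EE_f[r_N]=\Theta\bigl(N^{-5/2}\sqrt{\log N}\bigr).
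\]
\end{theorem}
\begin{proof}
Put $L=2\kappa+C_1\sqrt{2A}$ and let $c_0<c_2/(6L)$. By \eqref{eq:mesh}, condition \eqref{eq:scales} holds once $N$ is large enough.

\runin{Step 1. One round.} Let $n<N$ be large, condition on a history in $\mathcal C_n\cap\{x_1=0\}$, and write $G=G_{n+1}$. The interval $[0,2h_n]$ contains three points of $X_n$, and $f''=-2\kappa$ on it. By Lemmas~\ref{lem:curv} and~\ref{lem:over}, with probability at least $1-2n^{-6}$,
\begin{equation}\label{eq:good}
\int_0^{3\varepsilon}|G''|\le3L\varepsilon\qquad\text{and}\qquad\max_{\D}G\ge c_2n^{-5/2}\sqrt{\log n}>6L\varepsilon^2.
\end{equation}
The last inequality uses that $n^{-5/2}\sqrt{\log n}$ decreases for $n\ge2$.

Suppose that \eqref{eq:good} holds and $x_{n+1}\in(0,2\varepsilon)$. Since $\gamma\le\varepsilon$, the interval $(x_{n+1},3\varepsilon]$ contains a point of $\D$, at which $G$ is at most $G(x_{n+1})$. So $G'\le0$ somewhere in $[0,3\varepsilon]$, and hence $G'\le3L\varepsilon$ on all of $[0,3\varepsilon]$. As $G(0)=f(0)=0$, it follows that $G(x_{n+1})\le6L\varepsilon^2$, contrary to \eqref{eq:good}. We have shown that
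\begin{equation}\label{eq:round}
\PP\bigl(x_{n+1}\in(0,2\varepsilon)\mid\mathcal F_n\bigr)\le2n^{-6}\qquad\text{on }\mathcal C_n\cap\{x_1=0\}.
\end{equation}

\runin{Step 2. All rounds.} Fix a large constant $M$, let $N\ge M$, and condition on $\mathcal E_M\in\mathcal F_M$. The first $M$ queries avoid $(0,2\varepsilon)$, because $2\varepsilon<1/M$. They also meet every open subinterval of $[0,1]$ of length at least $2/M$. Since $1/(12K_{2M})\ge2/M$, the event $\mathcal C_n$ holds for $M\le n\le2M$. For $n>2M$, Lemma~\ref{lem:cover} applies with $m=M$. Together with \eqref{eq:round}, this gives
\[
\PP\bigl(\text{some query lies in }(0,2\varepsilon)\mid\mathcal E_M\bigr)\le\sum_{n\ge M}(n^{-2}+2n^{-6})\le\tfrac12.
\]
If no query lies in $(0,2\varepsilon)$, then no observed value is positive and $r_N\ge\kappa\varepsilon^2$. Lemma~\ref{lem:start} now gives \eqref{eq:lower} with $q=q_M/2$. The rate in expectation follows from \eqref{eq:lower} and Theorem~\ref{thm:upper}.
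\end{proof}

\begin{remark}[Size of the grid]
The statement in \cite{wang} also assumes $\log|\D|=O(\log N)$ for the discrete implementation. The proof above takes no union bound over $\D$ and does not need this assumption.
\end{remark}

\section{General Mat\'ern Kernels and GP-CTS}\label{sec:general}
Now let $k$ be a Mat\'ern kernel of smoothness $\nu>0$ on $[0,1]^d$, with $k(x,x)\le1$, and put $\alpha=\nu/d$. Its spectral density satisfies $\rho(\omega)\le C(1+|\omega|)^{-2\nu-d}$. The capped algorithm GP-CTS of \cite{wang} maximizes $H_n=\min\{G_n,\mu_{n-1}+\overline Bs_{n-1}\}$ in place of $G_n$, for a fixed $\overline B\ge B$. Constants in this section may also depend on $k$, $d$ and $\overline B$. The following lemma replaces the count of three queries per cell.

\begin{lemma}[Vazquez and Petit \cite{vp}]\label{lem:det}
Among any $m$ rounds of any query sequence, some round $n$ has $s_{n-1}(x_n)\le Cm^{-\alpha}$.
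\end{lemma}
\begin{proof}
We first show that, in any list of $j$ kernel sections, one is within $Cj^{-\alpha}$ of the span of the others. Fix an integer $r>\nu$, and let $Q$ be the dimension of the space of polynomials of degree less than $r$. For $j\le Q$ the claim follows from $\|k_x\|\le1$. For $j>Q$, the pigeonhole principle puts $Q+1$ of the points, say $y_0,\dots,y_Q$, in a cube of side $h\le Cj^{-1/d}$. Choose real $a_l$ with $\max_l|a_l|=1$ such that $\sum_la_lg(y_l)=0$ for all these polynomials $g$. Taylor's formula gives
\[
\Bigl\|\sum_la_lk_{y_l}\Bigr\|^2=\int\Bigl|\sum_la_le^{i\omega\cdot y_l}\Bigr|^2\rho(\omega)\,d\omega\le C\int\frac{\min\{1,h|\omega|\}^{2r}}{|\omega|^{2\nu+d}}\,d\omega\le Ch^{2\nu},
\]
so a section with $|a_l|=1$ has the claimed property.

Consider the square root of the Gram determinant of the $m$ queried sections. In any ordering, it equals the product of the distances from each section to the span of its predecessors. Deleting sections one at a time by the claim bounds it by $C^m(m!)^{-\alpha}\le(Ce^\alpha m^{-\alpha})^m$. In chronological order, the factor of round $n$ is at least $s_{n-1}(x_n)$.
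\end{proof}

\begin{theorem}[General upper bounds]\label{thm:general}
Let $\D$ be $[0,1]^d$ or a nonempty finite subset, let $\|f\|\le B$, and put $b=f^*-\max_{\D}f$ and $p=\Phi(-B/v)$. If $0<\delta<1$ and $N\ge8\log(2/\delta)/p$, then with probability at least $1-\delta$,
\[
r_N\le b+CN^{-\alpha}\sqrt{\log(N/\delta)}\ \text{ for GP-TS},\qquad r_N\le b+CN^{-\alpha}\ \text{ for GP-CTS}.
\]
\end{theorem}
\begin{proof}
We follow the outline of \cite{wang}. Let $z$ maximize $f$ over $\D$. As in \eqref{eq:count}, for either algorithm at least $pN/2$ rounds have $G_n(z)\ge f(z)$, except with probability $2^{pN/2}e^{-pN/2}\le e^{-pN/8}\le\delta/2$. By Lemma~\ref{lem:det}, one such round has $s_{n-1}(x_n)\le CN^{-\alpha}$. For GP-CTS, the bound $|f-\mu_{n-1}|\le Bs_{n-1}$ gives, in this round,
\[
f(z)\le H_n(z)\le H_n(x_n)\le f(x_n)+(B+\overline B)s_{n-1}(x_n),
\]
which proves the second claim. The same comparison with $G_n$ proves the first, once we know that with probability at least $1-\delta/2$,
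\begin{equation}\label{eq:env}
Z_n\le C\sqrt{\log(N/\delta)}\,(s_{n-1}+N^{-\alpha})\quad\text{on }[0,1]^d,\text{ for all }n\le N.
\end{equation}

Put $\zeta=\frac12\min\{\nu,1\}$. The bound on $\rho$ gives $|s_{n-1}(x)-s_{n-1}(y)|\le\|k_x-k_y\|\le C|x-y|^\zeta$. By Kolmogorov's theorem, stated in Appendix~\ref{app}, the $\zeta/2$-H\"older seminorm of a prior path has finite mean. Given the history, a prior path is distributed as $Z_n$ plus an independent centered process. By Jensen's inequality, the seminorm of $Z_n$ therefore has no larger mean. By Markov's inequality, all $N$ seminorms are at most $CN/\delta$, except with probability $\delta/4$.

Take a net of the cube with radius $(\delta N^{-1-\alpha})^{2/\zeta}$ and at most $(N/\delta)^C$ points. A Gaussian union bound gives $Z_n\le C\sqrt{\log(N/\delta)}\,s_{n-1}$ on the net for all $n\le N$, except with probability $\delta/4$. Comparing each point with a nearest net point yields \eqref{eq:env}.
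\end{proof}

When $b=O(N^{-\alpha})$ uniformly over the ball, the choice $\delta=N^{-\alpha-1}$ gives the expected rates $O(N^{-\nu/d}\sqrt{\log N})$ and $O(N^{-\nu/d})$ of \cite[Corollaries~1--3]{wang}. We do not revisit their versions for abstract kernels and inexact maximization.

\section{Conclusions}
The tight rate of GP-TS follows from one inequality about the trajectory and one comparison within a round. The inequality \eqref{eq:margin} bounds the regret and shows where the queries must go. The comparison \eqref{eq:good} shows that a sample anchored at the boundary rarely has its maximum on the peak. The lower bound uses the local norm \eqref{eq:norm} and the ordering of the line, and we make no claim about lower bounds for other $\nu$ and $d$.

\appendix
\section{Proofs for Section~\ref{sec:background}}\label{app}
We use Kolmogorov's continuity theorem \cite[Chapter~I, Theorem~2.1]{ry} in the following form. A centered Gaussian process $U$ on $[0,1]^d$ with $\EE|U(x)-U(y)|^2\le C|x-y|^{2\zeta}$, where $0<\zeta\le1$, has a continuous version whose $\zeta/2$-H\"older seminorm has finite mean. The proof of Theorem~\ref{thm:main} uses only the continuity.

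\begin{proof}[Proof of Proposition~\ref{prop:post}]
Let $W$ be a linear isometry from $\HH$ into a space of centered, jointly Gaussian variables, and realize $Z(x)=W(Pk_x)$. For $x\in X$ we have $Pk_x=0$, so $G(x)=f(x)$.

Every $u\in\HH$ satisfies $|u''(x)-u''(y)|\le3|x-y|^{1/2}\|u\|$. By Taylor's formula, $x\mapsto k_x$ is therefore twice differentiable in $\HH$, its $j$th derivative $k_x^{(j)}$ represents $u\mapsto u^{(j)}(x)$, and $\|k_x^{(2)}-k_y^{(2)}\|^2\le9|x-y|$. Hence $W(Pk_x^{(2)})$ has a continuous version. Integrating it twice, with initial values $W(Pk_0^{(1)})$ and $W(Pk_0)$, gives a $C^2$ version of $Z$ with $Z^{(j)}(x)=W(Pk_x^{(j)})$ almost surely.

If $g\in\HH$ represents $\ell$, then $\ell(G-f)=vW(Pg)-\langle f,Pg\rangle$ and $\|Pg\|=\sigma$. This proves (i). For (ii), put $\xi_i=W(e_i)$. Its covariance with $Z(x)$ is $\langle e_i,Pk_x\rangle=e_i(x)$. So $Z-\sum_i\xi_ie_i$ is uncorrelated with $(\xi_1,\dots,\xi_K)$, and hence independent of it.
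\end{proof}

\end{document}
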